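# A Short Proof for the Exact Computation of Parent Set and Ancestor Relation Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Pensar, Talvitie, Hyttinen, and Koivisto (2020) showed that, under a modular posterior over the DAGs on $d$ nodes, all parent set and ancestor relation probabilities can be computed in time $O(3^d d)$ and space $O(2^d d)$. Their proof splits each DAG at the non-descendants of a node and relies on three inclusion–exclusion identities for sums over partial graphs. We give a self-contained proof that needs no such splitting and only one alternating sum, concerning a single fixed graph. Ancestor relations reduce to the parent set computation by adding one edge. As by-products, we lower the time to $O(3^d)$ within the same space, and the number of arithmetic operations to $O(2.985^d)$ if space is unrestricted.

## Introduction

Observational data rarely single out one directed acyclic graph (DAG), and so Bayesian causal inference averages over all of them. Two averages are particularly useful. The posterior of a node's parent set tells which variables to adjust for when estimating its causal effects. The posterior of an ancestor relation tells whether there is a causal path at all.

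Exact algorithms for such averages were first developed for order-modular priors (Koivisto and Sood 2004; Koivisto 2006; Parviainen and Koivisto 2011). For modular priors, which include the uniform prior, Tian and He (2009) computed all edge probabilities in time $O(3^d d)$, and Chen, Meng, and Tian (2015) computed all ancestor relation probabilities in time $O(5^d d^2)$. Pensar et al. (2020) then obtained the bound $O(3^d d)$ for both parent sets and ancestor relations.

Their proof, the only one we are aware of, conditions on the set of non-descendants of a node. It defines a family of partial graphs on each side of this cut, establishes a product rule for joining the two sides, and evaluates the resulting sums by three inclusion–exclusion identities. For these it refers to a supplement and to Tian and He (2009), who give three separate arguments: one over sources, one over sinks, and one for DAGs with a unique sink.

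Here, we replace all of this by two elementary facts. First, $i$ is not an ancestor of $j$ exactly when the edge $j \to i$ can be added without creating a cycle. Second, the indicator of acyclicity is a signed count of ordered partitions of the nodes. The first fact removes reachability from the problem, and the second removes acyclicity. What remains is an ordinary sum over paths.

## Preliminaries

Let $V = \{1, \ldots, d\}$. We identify a *digraph* $G$ on $V$ with its tuple of parent sets $G_v \subseteq V \setminus \{v\}$, where $u \in G_v$ means that $u \to v$ is an edge. A *sink* is a node with no outgoing edge; every nonempty DAG has one. For distinct nodes, we write $i \rightsquigarrow j$ if there is a directed path from $i$ to $j$.

A *modular* posterior, given data $D$, is specified by local weights $w_v(G_v) \geq 0$:

$$p(G \mid D) = \frac{1}{Z} \prod_{v \in V} w_v(G_v), \qquad Z := \sum_{G \text{ DAG}} \, \prod_{v \in V} w_v(G_v) > 0 .$$

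Weights may vanish, and the size of the parent sets is unrestricted. For $U \subseteq V \setminus \{v\}$, put

$$\hat w_v(U) := \sum_{S \subseteq U} w_v(S). \tag{1}$$

As in the earlier work, an arithmetic operation or a table access takes unit time, and a number takes unit space. We will repeatedly use the fact that an $n$-element set has $3^n$ ordered pairs of disjoint subsets, and equally many pairs of nested subsets.

## Parent Set and Ancestor Relation Probabilities from a Single Table

We prove the following result.

**Theorem 1** (Pensar et al. 2020). *Given the $2^{d-1}d$ local weights, time $O(3^d d)$ and space $O(2^d d)$ suffice for computing $p(G_i = S \mid D)$ for all $i \in V$ and $S \subseteq V \setminus \{i\}$, together with $p(i \rightsquigarrow j \mid D)$ for all distinct $i, j \in V$.*

The ingredients of our proof are classical. The graph fact behind Lemma 2 is the usual test for a legal edge addition in structure search (e.g., Giudici and Castelo 2003). Lemma 3 is a special case of reciprocity for order polynomials (Stanley 1974), and we prove it by applying Robinson's (1973) sink argument to a single graph. It lets us treat modular priors as one treats order-modular ones: the sum over graphs factorizes (Friedman and Koller 2003), and a forward and a backward pass yield the marginals (Koivisto 2006). Unsigned ordered partitions were used for sampling DAGs by Kuipers and Moffa (2017).

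The tables we arrive at are also known: $f(U)$, $b(U)$, and $C_i(S)$ below equal $H(U)$, $RR(V \setminus U)$, and $\Gamma_i(S)$ of Tian and He (2009). Our contribution is their short derivation, and the observation that the last table already gives the ancestor relation probabilities.

### Summing over Layerings—Proof of Theorem 1

For $i \in V$ and $S \subseteq V \setminus \{i\}$, define the *cofactor*

$$C_i(S) := \sum_{G \text{ DAG}:\; G_i = S} \ \prod_{v \neq i} w_v(G_v). \tag{2}$$

The weight of node $i$ itself is left out. By definition, for any $i$,

$$Z = \sum_{S} w_i(S)\, C_i(S) \quad \text{and} \quad p(G_i = S \mid D) = \frac{w_i(S)\, C_i(S)}{Z}. \tag{3}$$

For ancestor relations we read the same table at a shifted argument.

**Lemma 2.** *For distinct $i, j \in V$,*

$$p(i \rightsquigarrow j \mid D) = 1 - \frac{1}{Z} \sum_{S \subseteq V \setminus \{i\}} w_i(S)\, C_i(S \cup \{j\}). \tag{4}$$

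*Proof.* Take a digraph $G$ with $G_i = S$ and add the edge $j \to i$, unless it is already there. The result is acyclic if and only if $G$ is acyclic and has no path from $i$ to $j$. The parent sets of the nodes other than $i$ are unchanged. Hence $w_i(S)\, C_i(S \cup \{j\})$ is the total weight of the DAGs with $G_i = S$ and no path from $i$ to $j$. Now sum over $S$. ∎

It remains to compute the cofactors. A *layering* is a partition of the nodes into a sequence $L = (L_1, \ldots, L_k)$ of nonempty layers. Its sign is $\operatorname{sgn}(L) := \prod_{t} (-1)^{|L_t| - 1}$. We say that $L$ *fits* a digraph if every edge goes from an earlier layer to a strictly later one.

**Lemma 3.** *The signs of the layerings that fit a digraph $G$ sum to $1$ if $G$ is acyclic, and to $0$ otherwise.*

*Proof.* No layering fits a digraph with a cycle. For DAGs we use induction on the number of nodes. With no nodes there is only the empty layering, of sign $1$. Otherwise, let $K \neq \emptyset$ be the set of sinks. A layering fits $G$ exactly when its last layer is a nonempty set $I \subseteq K$ and its other layers fit the DAG $G - I$. By induction and the binomial theorem, the sum is $\sum_{\emptyset \neq I \subseteq K} (-1)^{|I|-1} = 1$. ∎

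By Lemma 3, we may let the sum in (2) run over all digraphs $G$ with $G_i = S$ and all layerings $L$ that fit $G$, multiplying each term by $\operatorname{sgn}(L)$. Write $L_{<v}$ for the union of the layers before the one containing $v$. Then $L$ fits $G$ exactly when $G_v \subseteq L_{<v}$ for every $v$. For a fixed $L$, this constrains each parent set separately, so the sum over $G$ factorizes:

$$C_i(S) = \sum_{L:\; S \subseteq L_{<i}} \operatorname{sgn}(L) \prod_{v \neq i} \hat w_v(L_{<v}). \tag{5}$$

View a layering as a path of sets from $\emptyset$ to $V$ that adds one layer at each step. Give the step from $U$ to $U \cup I$, where $\emptyset \neq I \subseteq V \setminus U$, the weight

$$a(U, I) := (-1)^{|I|-1} \prod_{v \in I} \hat w_v(U),$$

and give a path the product of its step weights. We also read this formula at $I = \emptyset$, where it gives $-1$. Then omitting the factor of a node $i \in I$ from $a(U, I)$ leaves $-a(U, I \setminus \{i\})$.

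Let $f(U)$ be the total weight of the paths from $\emptyset$ to $U$, and $b(U)$ that of the paths from $U$ to $V$. Thus $f(\emptyset) = b(V) = 1$, and the other values are obtained by splitting off the last or the first step:

$$f(U) = \sum_{\emptyset \neq I \subseteq U} f(U \setminus I)\, a(U \setminus I, I), \qquad b(U) = \sum_{\emptyset \neq I \subseteq V \setminus U} a(U, I)\, b(U \cup I). \tag{6}$$

Every path from $\emptyset$ to $V$ has exactly one step that adds $i$, and that step starts at $U = L_{<i}$. The term of $L$ in (5) is the weight of its path with the factor of $i$ omitted from this step. The parts before and after the step are arbitrary paths, so grouping the terms by the step gives

$$C_i(S) = \sum_{U:\; S \subseteq U \subseteq V \setminus \{i\}} c_i(U), \tag{7}$$

where

$$c_i(U) := -f(U) \sum_{I:\; i \in I \subseteq V \setminus U} a(U, I \setminus \{i\})\, b(U \cup I). \tag{8}$$

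Algorithm 1 evaluates these formulas by direct summation.

---

**Algorithm 1** Parent set and ancestor relation probabilities via cofactors.

1. Compute every $\hat w_v$ by Eq. (1).
2. Compute $f$ in increasing order and $b$ in decreasing order of $|U|$ by Eq. (6).
3. For each $U$ in turn, tabulate $a(U, \cdot)$, compute $c_i(U)$ for all $i \notin U$ by Eq. (8), and discard the table.
4. Compute every $C_i$ by Eq. (7).
5. Output the probabilities by Eqs. (3) and (4).

---

Steps 1 and 4 each add up $3^{d-1}$ terms per node. Steps 2 and 3 spend $O(d)$ operations on each of the $3^d$ disjoint pairs $(U, I)$. Step 5 takes time $O(2^d d^2)$. The total time is therefore $O(3^d d)$. At any moment we store $O(d)$ tables of at most $2^d$ numbers each. This proves Theorem 1. ∎

## Faster Variants

The two improvements in this section are not needed for Theorem 1. The first only reorganizes the sums.

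**Proposition 4.** *Theorem 1 holds with time $O(3^d)$ and the same space bound.*

*Proof.* The fast zeta transform computes all subset sums, or all superset sums, of a function on the subsets of an $n$-element set in time $O(2^n n)$ and space $O(2^n)$ (Kennes 1992). Steps 1, 4, and 5 thus take time $O(2^d d^2) = O(3^d)$. For steps 2 and 3, it suffices to spend time $O(2^m)$ on each $U$, where $m = d - |U|$.

The table $a(U, \cdot)$ can be filled in this time, as $a(U, I \cup \{v\}) = -\hat w_v(U)\, a(U, I)$ for $v \notin U \cup I$. This handles $b(U)$. To compute $f$, visit the sets $U$ by increasing size and add $f(U)\, a(U, I)$ to the entry of $U \cup I$ for each nonempty $I \subseteq V \setminus U$.

By (8), the number $c_i(U)$ is $f(U)$ times the partial derivative with respect to $x_i$ of

$$P(x) := \sum_{\emptyset \neq I \subseteq V \setminus U} (-1)^{|I|-1}\, b(U \cup I) \prod_{v \in I} x_v$$

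at the point $x_v = \hat w_v(U)$. Pick a variable and write $P = P_0 + x_v P_1$, with $P_0$ and $P_1$ free of $x_v$. Evaluating $P_1$ gives the derivative with respect to $x_v$. Substituting the value of $x_v$ into $P$ gives a multilinear polynomial in $m - 1$ variables whose derivatives are the remaining ones. Both operations cost $O(2^m)$, so recursion yields all $m$ derivatives in time and space $O(2^m + 2^{m-1} + \cdots) = O(2^m)$. ∎

The second improvement views marginals as derivatives, as is familiar from inference in a fixed Bayesian network (Darwiche 2003). It uses two published results.

- If a polynomial is computed by an arithmetic circuit with $s$ operations, then it and all its first partial derivatives are computed by a circuit with $O(s)$ operations (Baur and Strassen 1983).
- As a polynomial in the local weights, $Z$ can be computed with $O(2.985^d)$ arithmetic operations (Koivisto and Röyskö 2020, Theorem 2). The sequence of operations does not depend on the weights, and so forms a circuit.

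**Proposition 5.** *If an arithmetic circuit computes $Z$ with $s$ operations, then all parent set and ancestor relation probabilities can be computed with $O(s + 2^d d^2)$ arithmetic operations. In particular, $O(2.985^d)$ operations suffice.*

*Proof.* By (3), and because $C_i$ does not involve $w_i$, we have $C_i(S) = \partial Z / \partial w_i(S)$. All cofactors are thus obtained with $O(s)$ operations. Finish with step 5 of Algorithm 1. ∎

We do not claim the space bound of Theorem 1 for this variant.

## Concluding Remarks

We proved the theorem of Pensar et al. (2020) from two short lemmas about individual graphs, without keeping track of descendant sets. The proof also explains why ancestor relations cost no more than parent sets under a modular prior: both are read off the first derivatives of the normalizing constant. Any smaller circuit for that constant will therefore speed up both tasks, down to $O(2^d d^2)$ operations.

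Our bounds assume exact arithmetic. Like its predecessors, Algorithm 1 adds terms of both signs, which calls for care in floating point. Whether the variant of Proposition 4 is faster in practice remains to be tested.

## References

Baur, W., and Strassen, V. 1983. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22(3):317–330.

Chen, Y.; Meng, L.; and Tian, J. 2015. Exact Bayesian learning of ancestor relations in Bayesian networks. In *Proc. AISTATS*, 174–182.

Darwiche, A. 2003. A differential approach to inference in Bayesian networks. *J. ACM* 50(3):280–305.

Friedman, N., and Koller, D. 2003. Being Bayesian about network structure. A Bayesian approach to structure discovery in Bayesian networks. *Mach. Learn.* 50:95–125.

Giudici, P., and Castelo, R. 2003. Improving Markov chain Monte Carlo model search for data mining. *Mach. Learn.* 50:127–158.

Kennes, R. 1992. Computational aspects of the Möbius transformation of graphs. *IEEE Trans. Syst. Man Cybern.* 22(2):201–223.

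Koivisto, M. 2006. Advances in exact Bayesian structure discovery in Bayesian networks. In *Proc. UAI*.

Koivisto, M., and Röyskö, A. 2020. Fast multi-subset transform and weighted sums over acyclic digraphs. In *Proc. SWAT*. arXiv:2002.08475.

Koivisto, M., and Sood, K. 2004. Exact Bayesian structure discovery in Bayesian networks. *J. Mach. Learn. Res.* 5:549–573.

Kuipers, J., and Moffa, G. 2017. Partition MCMC for inference on acyclic digraphs. *J. Amer. Statist. Assoc.* 112:282–299.

Parviainen, P., and Koivisto, M. 2011. Ancestor relations in the presence of unobserved variables. In *Proc. ECML/PKDD (2)*, 581–596.

Pensar, J.; Talvitie, T.; Hyttinen, A.; and Koivisto, M. 2020. A Bayesian approach for estimating causal effects from observational data. In *Proc. AAAI*.

Robinson, R. W. 1973. Counting labeled acyclic digraphs. In *New Directions in the Theory of Graphs*, 239–273. Academic Press.

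Stanley, R. P. 1974. Combinatorial reciprocity theorems. *Adv. Math.* 14:194–253.

Tian, J., and He, R. 2009. Computing posterior probabilities of structural features in Bayesian networks. In *Proc. UAI*, 538–547.
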